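# Optimal Offline Coded Caching for a Single Flash Cache with Convex Retention Damage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A write to flash memory wears the device more when the data must be retained longer. Shukla and Abouzeid modeled this wear by a convex function of the retention time and designed policies that decide how long to keep each file. We determine how far such policies can be improved when the cache may store arbitrary functions of the files. We assume that files are independent and may be split, that every request is decoded from the flash, and that every write is charged to a budget. In their offline model this budget is the number of misses.

For a known request string, the least damage over all codes, linear or not, is the value of a polynomial-size linear program. A linear code attains it without any coding at the server. For damage $R^p$ with fixed $p\ge2$ and $T$ requests, the worst-case gain over the best uncoded policy is $\Theta(T^{p-1})$. This gain already occurs with a cache of size two at Belady's miss count. Doubling the uncoded budget always cancels the gain, and no smaller factor does so for all $p$. For online Poisson requests, an unlimited cache and damage $R^p$, coding gives no long-run gain, and exponential retention can be improved by exactly $p!$.

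## I. Introduction

Flash cells tolerate a limited amount of programming, and programming a cell for a longer retention time uses up more of its life. Shukla and Abouzeid [1] turned this into a caching problem in which a write with retention $R$ causes damage $f(R)$, with $f$ convex. Their offline policy, DARE, keeps the misses of Belady's algorithm [2] and ends each retention at the last request it serves. Their online policy, DARE-$\Delta$, optimizes exponentially distributed retention times under a delay constraint.

Both policies store files verbatim. This looks harmless, since coding is known not to help a single cache in the standard models with independent files [3], [4]. Convex damage changes the picture. Many short writes are cheaper than one long write, and a code can hand information from one short-lived block to the next, using only writes that had to be made anyway. We therefore ask for the least damage that *any* storage scheme can achieve with a given capacity and write budget.

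Our first contribution (Section III) answers this exactly for offline caching with splittable files. For every request string and convex damage function, the optimum is the value of a linear program. The lower bound covers nonlinear codes. The matching policy, COded REtention (CORE), is linear and fetches only plain packets of the requested file.

Our second contribution (Section IV) is a lower bound for online caching with Poisson requests, an unlimited cache and damage $R^p$. Here uncoded deterministic retention is optimal in the long run among all coded policies. The exponential retention of [1] is worse by exactly $p!$.

Our third contribution (Section V) measures the offline coding gain. For damage $R^p$ and equal budgets, its worst case is $\Theta(T^{p-1})$. If the uncoded policy may write $1+1/k$ times as much, the worst case is $\Theta(k^{p-1})$. The implied constants depend only on $p$. The smallest budget factor that cancels the gain for all convex damage functions is exactly 2.

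## II. Preliminaries

### A. Model assumptions

*1) Cache-level assumptions:* The files $W_1,\dots,W_M$ are independent, uniformly random bit strings of equal length. As is usual in coded caching, this length may be chosen large enough to split files into packets. Sizes and entropies are measured in files. We write $W_S=(W_m)_{m\in S}$, and $W$ for the whole library.

A *scheme* is a finite collection of blocks. Block $i$ has a size $w_i$, a start time $s_i$ and an expiry time $e_i\ge s_i$. Its content is a string of size $w_i$ that may be any function of $W$. Sizes and times do not depend on the file contents.

Block $i$ is *live* at time $\tau$ if $s_i\le\tau\le e_i$, and $Z_\tau$ denotes the contents of the live blocks. The cache starts empty. A file requested at time $t$ must be a function of $Z_t$, which extends the offline rule of [1] that every miss is written. A scheme is *uncoded* if each block consists of bits copied from one file.

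*2) Device-level assumptions:* A block of size $w$ and retention $R$ causes damage $wf(R)$, where $f$ is nonnegative and convex with $f(0)=0$.

### B. Cost of a scheme

If block $i$ has retention $R_i$, the scheme has

$$\text{volume}=\sum_i w_i,\qquad \text{damage}=\sum_i w_if(R_i).$$

The offline model of [1] pairs each write with a miss, so there the volume is the number of misses. We also allow prefetching and rewriting, and both count toward the volume. Without that charge, rewriting everything in every slot would make convexity irrelevant.

### C. Coded retention vs. coded caching

The gains of coded caching [5], including its online version [6], come from multicasting to several caches. With one cache and independent files, storing the most popular files is optimal [3], [4, Prop. 1]. Our setting has one cache, one user and no multicast.

The closest phenomenon we know is due to Wang and Chen [7], who showed that deadlines make network coding useful for a single unicast. Our offline problem is a multi-source network coding problem. Linear codes are insufficient for such problems in general [8], so their optimality here needs proof.

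### D. Summary of prior policies and techniques

Related uncoded work includes proactive retention-aware caching [9], offline flash caching that accounts for erasures [10], and fractional time-to-live caching [11].

DARE is stated in [1, Thm. 1] to minimize damage among eviction sequences with the fewest misses. This does not hold in general. With cache size two and the string $a,x,b,c,a,b$, DARE keeps $a$ for five slots, while keeping $b$ for four slots also gives one hit. We therefore compare against the best uncoded scheme.

We borrow several standard ideas:

- One flow per receiver over shared capacities comes from coded multicast [12], and the product-of-determinants argument comes from [13].
- Taking second differences over intervals, and decomposing a sequence of subspaces into intervals, come from persistence theory [14], [15].
- Ordering independent files and applying the chain rule is the usual single-cache converse, as in [4].

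## III. Optimal Offline Coded Caching

### A. System model

File $\sigma_t$ is requested in slot $t=1,\dots,T$, and the string is known in advance. Start and expiry times are slots, and $R_i=e_i-s_i+1$. The live blocks must always have total size at most $B$.

Let $D(K)$ be the infimum of the damage over schemes of volume at most $K$, with $\inf\emptyset=\infty$. Let $U(K)$ be the same infimum over uncoded schemes. We take $B$, $K$ and $f(1),\dots,f(T)$ to be rational.

### B. The optimal offline policy, CORE

We begin with an example in which coding beats every uncoded policy.

**Example 1.** Let $B=2$ and $N\ge2$, and request $1,\dots,N,\ N+1,\ 1,\dots,N$. Only one other file fits in the cache during slot $N+1$, so Belady's algorithm has one hit and $2N$ misses. That hit requires retention $N+2$.

The coded scheme writes the following blocks.

- In slot $j\le N$ it writes $W_1\oplus\dots\oplus W_j$.
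- In slot $N+1$ it writes $W_{N+1}$.
- In slot $N+1+j$, for $1\le j<N$, it writes $W_{j+1}\oplus\dots\oplus W_N$.

The block of slot $N$ has retention 3, that of slot $N+1$ has retention 1, and all others have retention 2. Each requested file is a live block or the XOR of the two live blocks. Each new block is computed from the fetched file and the surviving block, and the last request is a hit. There are again $2N$ misses, but no retention exceeds 3.

**Table I.** Example 1 with $N=3$. The quadratic damage is 26, against 30 for DARE.

| Slot | Request | Block written | Blocks in cache |
|---|---|---|---|
| 1 | $a$ | $a$ | $a$ |
| 2 | $b$ | $a\oplus b$ | $a,\ a\oplus b$ |
| 3 | $c$ | $a\oplus b\oplus c$ | $a\oplus b,\ a\oplus b\oplus c$ |
| 4 | $x$ | $x$ | $a\oplus b\oplus c,\ x$ |
| 5 | $a$ | $b\oplus c$ | $a\oplus b\oplus c,\ b\oplus c$ |
| 6 | $b$ | $c$ | $b\oplus c,\ c$ |
| 7 | $c$ | none | $c$ |

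To treat all strings, call $\frac12,1,\frac32,\dots,T+\frac12$ the *instants*. The half-integers are the boundaries between slots. An *interval* is a nonempty set of consecutive instants, so there are $(T+1)(2T+1)$ intervals. Let $\sigma(J)$ be the set of files requested during interval $J$.

Set $g(r)=f(r)-2f(r-1)+f(r-2)$ for $r\ge1$, with $f(-1)=0$. Then $g\ge0$ and $f(R)=\sum_{r=1}^R(R-r+1)g(r)$. Hence, if $n_A$ is the total size of the blocks live throughout $A$,

$$\text{damage}=\sum_{\substack{1\le s\le e\le T\\ s,e\text{ integers}}}g(e-s+1)\,n_{[s,e]}.\tag{1}$$

The program also tracks what the cache lacks. Informally, a *hole* on $J$ is information that is absent throughout $J$, and $h_J$ is its amount. A hole can involve only files that are not requested during $J$.

**CORE Retention Formulation.** Minimize the right side of (1) over variables $n_A,h_J\ge0$, indexed by intervals, subject to

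$$n_{\{1/2\}}=n_{\{T+1/2\}}=0,\qquad n_{\{t\}}\le B\quad(t=1,\dots,T),\tag{2a}$$

$$\sum_J h_J\le K+M,\tag{2b}$$

$$n_A+\sum_{J:\ J\cap A\ne\emptyset,\ S\not\subseteq\sigma(J)}h_J\ \ge\ |S|\quad\text{for every interval }A\text{ and set of files }S.\tag{2c}$$

Constraint (2c) has a compact form. For each $A$, give every $J$ that meets $A$ a supply $h_J$, give every file capacity 1, and join $J$ to the files outside $\sigma(J)$. By the max-flow min-cut theorem, (2c) says that this network carries a flow of value at least $M-n_A$. Writing out these flows gives a program of size polynomial in $T$ and $M$.

In an uncoded cache, a hole belongs to one file. Here each window $A$ chooses its own assignment of holes to files, and this is where coding gains.

CORE proceeds as follows.

**(I) Preprocessing.** Solve the program. Split each file into $L$ packets over a finite field $\mathbb F_q$, and identify linear combinations of packets with vectors in $\mathbb F_q^{ML}$. Let $P_m$ be the span of the packets of file $m$. For each $J$, choose $\lceil Lh_J\rceil$ generic *check vectors* that vanish on the coordinates of the files in $\sigma(J)$. Define

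$$C_{1/2}=0,\qquad C_t=C_{t-1/2}+P_{\sigma_t},$$

and let $C_{t+1/2}$ consist of the vectors of $C_t$ orthogonal to all checks of intervals that start at $t+\frac12$ or $t+1$. Put $C_A=\bigcap_{\tau\in A}C_\tau$.

**(II) Run-time execution.** In slot $t$, fetch just enough plain packets of $\sigma_t$ to extend $C_{t-1/2}$ to $C_t$. Then, for $e=T,T-1,\dots,t$, write one-packet blocks with expiry $e$ until the live blocks with expiry at least $e$ form a basis of $C_{[t,e]}$.

### C. CORE is optimal

The lower bound rests on an inequality that also holds in continuous time. Let $Y_t$ be the contents of the blocks with $e_i=t$, and let $d_t$ be their total size. Let $Z_{t+}$ be the contents of the blocks with $s_i\le t<e_i$. Define

$$\delta_t(S)=d_t-H(Y_t\mid Z_{t+},W_S)\ \ge0.$$

**Lemma 1.** *For every scheme, every set of files $S$ and all real $a\le b$,*

$$I(W_S;Z_a)\le n_{[a,b]}+\sum_{a\le t<b}\delta_t(S),$$

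*where $n_{[a,b]}$ is the total size of the blocks live throughout $[a,b]$ and the sum is over expiry times.*

*Proof.* See Appendix A. ∎

**Theorem 1.** *In the offline model with splittable files, $D(K)$ equals the value of the CORE Retention Formulation, for every string, capacity, budget and convex damage function. When this value is finite, CORE attains it for suitable $L$ and $q$. In each slot, CORE writes exactly as much as it fetches.*

*Proof.* See Appendix B. ∎

The exact optimum may need a large $L$. For any $L$, the proof gives damage at most $D(K)$, capacity at most $B$, and volume at most $K+(T+1)(2T+1)/L$.

## IV. Optimal Online Coded Caching for Large Caches

### A. System model

We use the large-cache setting of [1, Sec. IV] with unit delays. During $[0,T]$, requests form independent Poisson processes with rates $\lambda_1\ge\dots\ge\lambda_M>0$. There is no capacity limit. Retention is $R_i=e_i-s_i\ge0$, and $f(R)=R^p$ for an integer $p\ge2$.

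A policy is *online* if the sizes, expiry times and encoding functions of the blocks starting at time $s$ depend only on private randomness and the requests up to and including time $s$. The requests and the randomness are independent of the files.

### B. The optimal retention times

Fix a write rate $\kappa$ with $0<\kappa<\sum_m\lambda_m$. Define $\nu>0$ and $r_m>0$ by

$$(p-1)r_m^p+\frac{p\,r_m^{p-1}}{\lambda_m}=\nu,\qquad \sum_m\frac{\lambda_m}{1+\lambda_mr_m}=\kappa.\tag{3}$$

Each $r_m$ increases continuously from 0 to $\infty$ with $\nu$, so there is a unique solution. It satisfies $r_1\ge\dots\ge r_M$. Put

$$\Gamma=\sum_m\frac{\lambda_mr_m^p}{1+\lambda_mr_m}.$$

**Theorem 2.** *In this model, every online coded policy with expected volume at most $\kappa T$ has expected damage at least $\Gamma T$. Writing file $m$ uncoded with retention $r_m$ on each of its misses gives long-run write rate $\kappa$ and damage rate $\Gamma$. With independent exponential retention times instead, the least damage rate at write rate at most $\kappa$ is $p!\,\Gamma$.*

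*Proof.* See Appendix C. ∎

For the quadratic damage used in the experiments of [1], the large-cache policy can thus be improved by a factor of 2, and no online code improves it further.

## V. The Gap Between Coded and Uncoded Offline Policies

We return to the offline model. Example 1 uses coding to shorten retention. Coding can also nearly halve the number of writes at a fixed retention.

**Example 2.** Let $B=N$ and request $1,\dots,N,1,\dots,N$. Put $W_0=W_{N+1}=0$. In slot $j=1,\dots,N+1$, write $X_j=W_{j-1}\oplus W_j$ with retention $N$.

In slot $j\le N$ the live blocks are $X_1,\dots,X_j$, and in slot $N+j$ they are $X_{j+1},\dots,X_{N+1}$. In both cases their XOR is $W_j$. The volume is $N+1$. An uncoded scheme with all retentions at most $N$ needs volume $2N$.

**Theorem 3.** *The following hold in the offline model with splittable files.*

1. *For every instance and every convex damage function, $U(2K)\le D(K)$.*
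2. *For every instance with $f(R)=R^p$, $p\ge1$, and every integer $k\ge1$,*
$$U(K)\le T^{p-1}D(K),\qquad U\big((1+\tfrac1k)K\big)\le k^{p-1}D(K).$$
3. *For every odd $T\ge5$, some instance has $U(K)\ge12^{-p}T^{p-1}D(K)$. For every $k\ge8$, some instance has $U((1+\frac1k)K)\ge12^{-p}k^{p-1}D(K)$. These instances have $f(R)=R^p$, $B=2$ and $K$ equal to Belady's miss count.*
4. *For every $\alpha<2$, some instance with $f(R)=R^p$ and $p$ large enough has $U(\alpha K)>D(K)$.*

*Proof.* See Appendix D. ∎

The codes in parts 3 and 4 use only XORs of whole files. Part 2 with $p=1$ shows that linear damage admits no coding gain.

## VI. Conclusions

When every write is budgeted and files may be split, the offline trade-off between writes and retention damage is given exactly by a linear program. Uncoded policies can miss this optimum by a factor of order $T^{p-1}$, although a larger budget closes the gap at the rate given by Theorem 3. For online Poisson requests, a large cache and damage $R^p$, the only possible improvement over exponential retention is the factor $p!$.

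We have not determined the best online coded policy for a finite cache or for correlated requests. Also open are the offline optimum when requests may bypass the flash, and the complexity of finding the best code when files cannot be split.

## Appendix A: Proof of Lemma 1

Partition the blocks live at $a$. Let $Q$ be the contents of those with $e_i\ge b$, whose total size is $n_{[a,b]}$. For $a\le t<b$, let $Y'_t$ be the contents of those with $e_i=t$, and let $d'_t$ be their total size. Then

$$H(Z_a)\le n_{[a,b]}+\sum_t d'_t.$$

Apply the chain rule in order of decreasing expiry. Both $Q$ and every $Y'_u$ with $u>t$ are parts of $Z_{t+}$, so

$$H(Z_a\mid W_S)\ge\sum_tH(Y'_t\mid Z_{t+},W_S)\ge\sum_t\big[H(Y_t\mid Z_{t+},W_S)-(d_t-d'_t)\big].$$

The last step holds because $Y_t$ consists of $Y'_t$ and further blocks of total size $d_t-d'_t$. Subtracting the second display from the first proves the lemma. ∎

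## Appendix B: Proof of Theorem 1

The theorem follows from Lemmas 2 and 3. For the exact optimum, take a rational optimal solution of the program and let $L$ be a common denominator of its $h_J$.

**Lemma 2.** *Every scheme of volume at most $K$ gives a feasible solution of the program whose objective equals its damage.*

*Proof.* Let $n_A$ be the total size of the blocks live throughout $A$. Then (2a) holds, and the objective equals the damage by (1). It remains to construct $h$.

*Hole weights.* Add two formal instants with $Z_0=Z_{T+1}=W$, and write $a^\pm=a\pm\frac12$. Let $Z_{[a,b]}$ collect $Z_\tau$ over all instants in $[a,b]$. For a set of files $S$, put

$$\phi^S[a,b]=H(W\mid Z_{[a,b]},W_S).$$

This is zero if $a=0$ or $b=T+1$. For every interval $[a,b]$ of ordinary instants, define

$$h^S_{[a,b]}=\phi^S[a,b]-\phi^S[a^-,b]-\phi^S[a,b^+]+\phi^S[a^-,b^+].$$

All blocks are functions of $W$, so $\phi^S[a,b]=H(W\mid W_S)-H(Z_{[a,b]}\mid W_S)$. Therefore

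$$h^S_{[a,b]}=I(Z_{a^-};Z_{b^+}\mid Z_{[a,b]},W_S)\ge0.$$

Telescoping the definition gives, for every instant $a$,

$$\sum_{J\ni a}h^S_J=H(W\mid Z_a,W_S),\qquad \sum_{J\text{ starts at }a}h^S_J=H(Z_{a^-}\mid Z_a,W_S).\tag{4}$$

The second sum takes the following values.

- For $a=\frac12$ it is $M-|S|$.
- For integer $a$ it is 0, since $Z_{a^-}$ is part of $Z_a$.
- For $a=t+\frac12$ with $t\ge1$ it is $H(Y_t\mid Z_{t+},W_S)$, since $Z_{t+1/2}=Z_{t+}$.

Set $h_J=h^\emptyset_J$, except that $\delta_t(\emptyset)$ is added to the weight of the one-instant interval $\{t+\frac12\}$, for $t=1,\dots,T$. The intervals starting at $t+\frac12$ now have total weight $d_t$. Hence $\sum_Jh_J=M+\sum_td_t\le M+K$, which is (2b).

*Constraint (2c).* The case $S=\emptyset$ is trivial. Fix $S\ne\emptyset$ and $A=[a,b]$. An interval meets $A$ exactly when it contains $a$ or starts in $(a,b]$. By (4),

$$\sum_{J\cap A\ne\emptyset}h_J\ \ge\ H(W\mid Z_a)+\sum_{a\le t<b}d_t,\tag{5}$$

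$$\sum_{J\cap A\ne\emptyset}h^S_J\ =\ H(W\mid Z_a,W_S)+\sum_{a\le t<b}H(Y_t\mid Z_{t+},W_S).\tag{6}$$

Suppose $S\subseteq\sigma(J)$. Then $Z_J$ determines $W_S$, so conditioning on $W_S$ changes none of the four terms that define $h^\emptyset_J$. Also, $J$ contains a slot, so it received no added weight. Thus $h_J=h_J^S$.

Since $h^S\ge0$, the intervals that meet $A$ and satisfy $S\subseteq\sigma(J)$ have total $h$-weight at most (6). Subtracting this from (5) and applying Lemma 1, we find that the sum in (2c) is at least

$$H(W_S\mid Z_a)+\sum_{a\le t<b}\delta_t(S)\ \ge\ H(W_S\mid Z_a)+I(W_S;Z_a)-n_A\ =\ |S|-n_A.\qquad∎$$

**Lemma 3.** *Let $(n,h)$ be feasible and $L\ge1$. For suitable $q$ and check vectors, CORE serves every request within capacity $B$, and its damage is at most the objective of $(n,h)$. Its volume is at most $K$ if all $Lh_J$ are integers, and at most $K+(T+1)(2T+1)/L$ in general. In each slot it writes as much as it fetches.*

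*Proof. Choice of checks.* Treat the permitted entries of the checks as independent indeterminates. For an interval $A$, form the matrix whose rows are the checks of the intervals meeting $A$.

Take any set of columns, and let $S$ be the set of files they belong to. There are at most $L|S|$ such columns. By (2c), at least $L(|S|-n_A)$ rows have an indeterminate in one of them. The deficiency form of Hall's theorem then gives a matching of size at least $L(M-n_A)$. The corresponding minor is a nonzero polynomial.

The product of these minors over all $A$ is nonzero. Take $q$ to be a power of two larger than its degree, and choose values in $\mathbb F_q$ at which the product does not vanish.

Let $V_\tau$ be the space of vectors orthogonal to all checks of intervals containing $\tau$. By our choice,

$$\dim\bigcap_{\tau\in A}V_\tau\le Ln_A.$$

The checks of an interval containing slot $t$ vanish on file $\sigma_t$, so $P_{\sigma_t}\subseteq V_t$.

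*The spaces $C_\tau$.* We claim that $C_\tau\subseteq V_\tau$ at every instant. This holds for $C_{1/2}=0$ and $C_1=P_{\sigma_1}$. Suppose $C_t\subseteq V_t$. An interval containing $t+\frac12$ or $t+1$ either contains $t$ or starts at one of those two instants. So $C_{t+1/2}$ lies in $V_{t+1/2}$, and also in $V_{t+1}$ when $t<T$. Adding $P_{\sigma_{t+1}}$ gives $C_{t+1}\subseteq V_{t+1}$, which proves the claim. Consequently

$$\dim C_A\le Ln_A\quad\text{for every interval }A.\tag{7}$$

In particular, $C_{T+1/2}=0$ by (2a).

*The blocks.* We show by induction on $t$ that step (II) can be carried out. Call a block *old* if it was written before slot $t$. For $e\ge t$, the old blocks with expiry at least $e$ form a basis of $C_{t-1/2}\cap C_{[t,e]}$. For $t=1$ this is trivial. For $t>1$ it is the induction hypothesis, because $C_{t-1/2}\subseteq C_{t-1}$ makes this space equal to $C_{[t-1,e]}$.

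Suppose the blocks with expiry greater than $e$ already form a basis of $C_{[t,e+1]}$, which we read as 0 when $e=T$. The old blocks with expiry exactly $e$ lie in $C_{[t,e]}$. They are also independent modulo $C_{[t,e+1]}$. Indeed, a combination of them that lies in $C_{[t,e+1]}$ lies in $C_{t-1/2}\cap C_{[t,e+1]}$. That space is spanned by the old blocks with later expiry, so the combination is trivial. We can therefore complete a basis of $C_{[t,e]}$ with new blocks of expiry $e$.

Taking $e=t$, the old live blocks form a basis of $C_{t-1/2}$, and all live blocks form a basis of $C_t\supseteq P_{\sigma_t}$. So the request is served. The number of new blocks is $\dim C_t-\dim C_{t-1/2}$, which is the number of packets fetched. Each new block is a combination of those packets and the old live blocks.

*Costs.* Exactly $\dim C_{[s,e]}$ blocks, each of size $1/L$, are live throughout slots $s,\dots,e$. The capacity and damage bounds now follow from (7), (2a) and (1).

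The dimension of $C_\tau$ starts and ends at zero, so the number of blocks written equals its total decrease. Each check is applied at most once and lowers the dimension by at most one. The checks of intervals starting at $\frac12$ are never applied. Those intervals have weight at least $M$, by (2a) and (2c) with $A=\{\frac12\}$ and $S$ the whole library. By (2b), the remaining intervals have weight at most $K$. Rounding up adds fewer than one check per interval, which gives the volume bounds. ∎

## Appendix C: Proof of Theorem 2

Put $\gamma_m=pr_m^{p-1}$ and $\beta_m=(p-1)r_m^p$. By (3),

$$\beta_m=\nu-\frac{\gamma_m}{\lambda_m},\qquad \gamma_m=\frac{\lambda_m(\nu+r_m^p)}{1+\lambda_mr_m},\qquad \sum_m\gamma_m=\nu\kappa+\Gamma.\tag{8}$$

*A bound for each sample path.* Fix the requests and the private randomness, so that entropies refer only to the files. Write $W_{<m}=(W_1,\dots,W_{m-1})$ and

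$$x_m(t)=I(W_m;Z_t\mid W_{<m})\in[0,1].$$

This step function vanishes outside a bounded set and equals 1 at every request for $m$. Let $o_m=\int x_m(t)\,dt$. Its total decrease, which equals its total increase, is

$$u_m=\sum_tI(W_m;Y_t\mid Z_{t+},W_{<m}).$$

Let $\rho=\sum_t\delta_t(\emptyset)\ge0$. Since $\delta_t(S)=\delta_t(\emptyset)+I(W_S;Y_t\mid Z_{t+})$, the chain rule gives

$$\sum_t\delta_t(\{1,\dots,j\})=\rho+\sum_{m\le j}u_m.$$

For $j=M$ the left side is the volume.

Apply Lemma 1 with $S=\{1,\dots,j\}$ and $b=a+\ell$, and integrate over all real $a$. This gives

$$\sum_{m\le j}o_m\le\sum_iw_i(R_i-\ell)_++\ell\Big(\rho+\sum_{m\le j}u_m\Big).$$

For each $\ell\in(0,r_1)$, choose $j$ to be the number of files with $r_m>\ell$. Multiply by $f''(\ell)$ and integrate over $\ell$, using

$$\int_0^{r_m}f''(\ell)\,d\ell=\gamma_m,\qquad\int_0^{r_m}\ell f''(\ell)\,d\ell=\beta_m,\qquad\int_0^\infty(R-\ell)_+f''(\ell)\,d\ell=f(R).$$

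We obtain $\sum_m\gamma_mo_m\le\text{damage}+\beta_1\rho+\sum_m\beta_mu_m$. By (8) and $\beta_1\le\nu$,

$$\text{damage}+\nu\cdot\text{volume}\ \ge\ \sum_m\gamma_m\Big(o_m+\frac{u_m}{\lambda_m}\Big).\tag{9}$$

*Taking expectations.* A request for $m$ at time $t$ raises $x_m$ by $1-x_m(t^-)$. Because the policy is online, this quantity is a left-continuous adapted process.

The compensation formula [16] states that the expected sum of a nonnegative, left-continuous adapted process over the points of a rate-$\lambda$ Poisson process equals $\lambda$ times its expected integral. Hence

$$\mathbb E\,u_m\ge\lambda_m\,\mathbb E\int_0^T(1-x_m(t))\,dt,$$

and so $\mathbb E[o_m+u_m/\lambda_m]\ge T$. By (8) and (9), the expected damage is at least $(\nu\kappa+\Gamma)T-\nu\kappa T=\Gamma T$.

*Uncoded policies.* Suppose file $m$ is written on each miss with an independent retention time of mean $r$. A renewal cycle has mean length $r+1/\lambda_m$, so the write rate is $\lambda_m/(1+\lambda_mr)$. The damage per write is $r^p$ for deterministic retention, and its mean is $p!\,r^p$ for exponential retention. The deterministic choice $r=r_m$ therefore gives the rates $\kappa$ and $\Gamma$.

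The tangent inequality $r^p\ge\gamma_mr-\beta_m$ gives $\lambda_m(\nu+r^p)/(1+\lambda_mr)\ge\gamma_m$ for all $r\ge0$. Summing over $m$ shows that $\Gamma$ is the least deterministic damage rate at write rate at most $\kappa$. The exponential minimum is therefore $p!\,\Gamma$. ∎

## Appendix D: Proof of Theorem 3

**Parts 1 and 2.** Assume $D(K)<\infty$. Take the optimal linear scheme of Theorem 1, with sizes $w_i$ and retentions $R_i$. All its entropies are rational, so the splittings below are possible for a suitable file length. Define the *occupancy* of a scheme as the sum of size times retention over its blocks, and let $\Lambda=\sum_iw_iR_i$.

We first remove the coding. At each instant $\tau$, hold the first $x_m(\tau)=I(W_m;Z_\tau\mid W_{<m})$ of file $m$. We have $x_m(t\pm\frac12)\le x_m(t)$, and $x_m$ vanishes at the first and last instants. So every maximal run of instants during which a bit is held begins and ends in a slot. Make each such run a block.

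This uncoded scheme serves all requests, since $x_{\sigma_t}(t)=1$. In slot $t$ it uses space $\sum_mx_m(t)=H(Z_t)\le B$. Its volume is $\sum_t[H(Z_t)-H(Z_{t-1/2})]\le K$, and its occupancy is $\sum_tH(Z_t)\le\Lambda$.

We next shorten its blocks. Split every file into parts indexed by the blocks $i$ of the coded scheme, with relative sizes $w_iR_i/\Lambda$. Run a scaled copy of the uncoded scheme on each part. The copy on part $i$ has occupancy at most $w_iR_i$.

In that copy, replace each block of retention $R$ by $\lceil R/(kR_i)\rceil$ consecutive blocks of retention at most $kR_i$. This adds volume at most $w_iR_i/(kR_i)=w_i/k$. Since $f(R)/R$ is nondecreasing, the copy then has damage at most $w_iR_i\cdot f(kR_i)/(kR_i)$. Summing over $i$,

$$U\big((1+\tfrac1k)K\big)\le\frac1k\sum_iw_if(kR_i).$$

For $k=1$ this is part 1. For $f(R)=R^p$ the right side is $k^{p-1}D(K)$. When $k=T$, no block is split and the volume stays at most $K$, which gives $U(K)\le T^{p-1}D(K)$.

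**Part 3.** Use Example 1, with $T=2N+1$ and $K=2N$. Its coded scheme gives $D(K)\le2N\cdot3^p$.

In an uncoded scheme, each bit of files $1,\dots,N$ either lies in one block that is live at both of its requests, or is written at least twice. Let $y$ be the total size of the bits of the first kind. The volume is at least $2N+1-y$, and the damage is at least $y(N+2)^p$. Therefore

$$\frac{U(K)}{D(K)}\ \ge\ \frac{U(K+\frac12)}{D(K)}\ \ge\ \frac{(N+2)^{p-1}}{4\cdot3^p}.$$

The first claim follows from $N+2\ge T/4$. For the second, choose $N=\lfloor k/4\rfloor$, so that $K/k\le\frac12$ and $N+2\ge k/4$.

**Part 4.** Use Example 2 with $K=N+1$, so that $D(K)\le(N+1)N^p$. Choose $N$ with $\alpha(N+1)\le2N-1$.

With $y$ defined as above, an uncoded scheme has volume at least $2N-y$. Volume at most $\alpha K$ thus forces $y\ge1$, and hence damage at least $(N+1)^p$. This exceeds $(N+1)N^p$ once $(1+1/N)^p>N+1$. ∎
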